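\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\C}{\mathbb{C}}
\newcommand{\mm}{\mathfrak{m}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\arcsinh}{arcsinh}

\title{Minimal rank one parts in comrade linearizations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The backward error of a rootfinder based on a comrade matrix is governed by the norm of the rank one part of that matrix, and this norm depends on the orthogonal basis. We ask how small it can be made. Let $p$ be a monic complex polynomial of degree $n$, and let $G$ be the sum, over its roots, of the Green function of $[-1,1]$. Among all matrices $H+R$ with characteristic polynomial $p$, where $H$ is Hermitian, $\norm{H}\le1$, and $R$ has rank at most one, we prove that the least value of $\norm{R}$ lies between $\sinh^2(G/2)$ and $\sinh G$. Both bounds are attained for every $G$ and every $n\ge2$. The least value is that of a weighted Chebyshev problem, and it equals the infimum over all bases orthogonal on $[-1,1]$. The bounds come from a theorem of Weyl--Horn type that holds for perturbations of any rank. If $p$ has no roots in $[-1,1]$, the comrade matrix for the weight $\sqrt{1-x^2}/|p(x)|^2$ has a rank one part of norm exactly $\sinh G$, and its structured backward errors give pointwise relative errors on $p$ along the interval, away from the roots. For $n\ge3$, the best worst-case first order amplification of unstructured errors within the class is $e^G$, up to powers of $n$. The colleague matrix can be exponentially far from these optima.
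\end{abstract}

\section{Introduction}

The roots of a polynomial expanded in a basis orthogonal on $[-1,1]$ are the eigenvalues of its comrade matrix \cite{barnett}. This is a sum $C=H-e_1c^T$, in which the symmetric matrix $H$ contains the recurrence of the basis and the vector $c$ contains the coefficients. The norm of $c$ is the central quantity in the error analysis of the resulting rootfinders. An unstructured backward stable eigensolver may leave a relative error of order $\norm{c}$ times the unit roundoff on the coefficients, as shown by Edelman and Murakami \cite{em} for monomials, and by Nakatsukasa and Noferini \cite{nn} and Noferini and P\'erez \cite{np} for orthogonal bases. Scaled pencils avoid this loss; see \cite{lvv,nn} and, for coefficientwise bounds in the monomial basis, \cite{perez}.

A second remedy is to treat the two addends separately. Building on the work of Aurentz et al.\ \cite{amrvw}, Noferini, Robol, and Vandebril \cite{nrv} traced the loss to the error on $H$, which is multiplied by $\norm{c}$ when it is mapped back to the polynomial. They deduced that, for Chebyshev and Jacobi bases, a small relative error on each addend suffices for normwise backward stability. Casulli and Robol \cite{cr} gave a computable criterion for a structured QR iteration to behave in this way, and Serkh and Rokhlin \cite{sr} constructed an iteration that always does. Both papers observe that balancing can be very beneficial for the colleague matrix, but that it destroys the Hermitian plus rank one structure.

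In this line of work the basis, and hence $c$, is given. Yet the same polynomial has a comrade matrix in every orthogonal basis, and all of these matrices have the structure that the algorithms need. This suggests a question that, to our knowledge, has not been considered. \emph{Is a large rank one part an accident of the basis, or is it forced by the polynomial? How small can it be made?}

We answer the question for all matrices $H+R$ with a given characteristic polynomial $p$, subject to $H=H^*$ and $\norm{H}\le1$. Write the roots of $p$ as $\lambda_j=(\zeta_j+\zeta_j^{-1})/2$ with $|\zeta_j|\ge1$, and let $G=\sum_j\log|\zeta_j|$. If $\tau_1(p)$ is the least norm of $R$ when $\rank R\le1$, then
\begin{equation}\label{eq:main}
\sinh^2(G/2)\;\le\;\tau_1(p)\;\le\;\sinh G .
\end{equation}
The degree does not appear, and for $n\ge2$ both bounds are attained for every value of $G$. We also give an exact formula for $\tau_1(p)$, and we show that comrade matrices alone come arbitrarily close to it. The colleague matrix exceeds the optimum essentially by the ratio between the quadratic and the geometric mean of $|p|$ on the interval. For $p=(x-1-n^{-2})^n$, its rank one part grows almost like $4^n$, while $\tau_1(p)<2$.

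The main step is an inequality for perturbations of any rank. If $s_j(R)$ are the singular values of $R$, then
\begin{equation}\label{eq:mainweyl}
G\;\le\;2\sum_{j}\arcsinh\sqrt{s_j(R)} ,
\end{equation}
and equality can occur for any prescribed nonzero singular values. Together with a converse, this gives an analogue for the interval of the classical theorem of Weyl \cite{weyl} and Horn \cite{horn}.

The closest earlier results belong to non-selfadjoint perturbation theory. Hansmann \cite{hansmann} proved an inequality that gives $\tau_1(p)\ge\sum_j\dist(\lambda_j,[-1,1])$. Hansmann and Katriel \cite{hk} applied it to the zeros of Cauchy transforms on the circle, and identified the norm of such a transform with the least norm of a rank one perturbation. Weighted Blaschke-type sums for Schatten class perturbations are estimated in \cite{bgk,gk}, and optimal weights for Jacobi operators are found in \cite{bp}. Like \cite{bgk,gk}, we count eigenvalues through the zeros of a perturbation determinant. These results do not give \eqref{eq:main}. For $p=(x-5/4)^n$, for instance, Hansmann's bound is $n/4$ and Weyl's inequality gives $(5/4)^n-1$, whereas \eqref{eq:main} places $\tau_1(p)$ between $2^{n-2}-1/2$ and $2^{n-1}$.

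We then return to backward errors. For $n\ge3$ we show that, over the whole class, the best worst-case first order amplification of an unstructured error is $e^G$, up to powers of $n$. Thus no change of orthogonal basis on $[-1,1]$ protects an unstructured solver when $G$ is large. For structured errors, the matrices that realize the upper bound in \eqref{eq:main} have a stronger property than the normwise one in \cite{nrv}. At each point $x$ of the interval that is not too close to a root, the change in $p(x)$ is small relative to $|p(x)|$ itself. These are statements about linearizations: we do not propose an algorithm, and we do not analyze the rounding errors made in forming the matrices.

Section~\ref{sec:comrade} fixes the notation. Section~\ref{sec:weyl} proves \eqref{eq:mainweyl}, its converse, and \eqref{eq:main}. Section~\ref{sec:companion} solves the analogous and simpler problem for unitary plus rank one matrices. In Section~\ref{sec:interval} we construct optimal and nearly optimal bases and compare them with the Chebyshev basis. Backward errors are the subject of Section~\ref{sec:backward}, and Section~\ref{sec:conc} contains some final remarks.

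\section{Comrade matrices}\label{sec:comrade}

Throughout, $p(x)=\prod_{j=1}^n(x-\lambda_j)$ is a monic polynomial with complex coefficients. We write $\norm{\cdot}$ for the Euclidean and spectral norms, $\norm{\cdot}_F$ for the Frobenius norm, and $\norm{\cdot}_*$ for the trace norm. Singular values are listed as $s_1\ge s_2\ge\cdots$, and a contraction is a matrix of norm at most one. For functions, $\norm{\cdot}_\infty$ is the maximum norm on $[-1,1]$ and $\norm{\cdot}_\mu$ is the norm of $L^2(\mu)$.

\subsection{Definition and basic properties}

Let $\mu$ be a finite positive measure on $[-1,1]$ with at least $n$ points in its support. Let $\phi_0,\dots,\phi_{n-1}$ be its real orthonormal polynomials, let $\nu>0$ be the leading coefficient of $\phi_{n-1}$, and put $\Phi=[\phi_{n-1},\dots,\phi_0]^T$. Let $\pi_n$ be the monic polynomial of degree $n$ that is orthogonal to all polynomials of lower degree. The three-term recurrence reads
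\[
H\Phi(x)=x\Phi(x)-\nu\,\pi_n(x)e_1,\qquad H=\int x\,\Phi(x)\Phi(x)^T\,d\mu(x),
\]
so $H$ is a real symmetric tridiagonal contraction.

\begin{definition}\label{def:comrade}
The \emph{comrade matrix} of $p$ for $\mu$ is $C=H-e_1c^T$, where $c^T\Phi=\nu\,(p-\pi_n)$.
\end{definition}

This is the symmetrized comrade matrix of \cite{nrv}, with the scalar factor absorbed in $c$. It satisfies $C\Phi=x\Phi-\nu p\,e_1$. Hence $C^T$ is the matrix of the map $r\mapsto xr \bmod p$ on polynomials of degree less than $n$, and $\det(xI-C)=p(x)$. By orthogonality,
\begin{equation}\label{eq:normc}
\norm{c}^2=\nu^2\norm{p-\pi_n}_\mu^2=\nu^2\bigl(\norm{p}_\mu^2-\norm{\pi_n}_\mu^2\bigr).
\end{equation}

We compare comrade matrices with a larger class.

\begin{definition}
A pair $(H,R)$ of complex $n\times n$ matrices is \emph{admissible} for $p$ if $H$ is a Hermitian contraction and $\det(xI-H-R)=p(x)$. For $1\le k\le n$ we set
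\[
\tau_k(p)=\min\{\norm{R}:\ (H,R)\text{ is admissible for }p,\ \rank R\le k\}.
\]
\end{definition}

The set is not empty, because it contains the comrade matrices, and the minimum exists by compactness. Only the characteristic polynomial is prescribed, not the Jordan form.

\subsection{The Green function of the interval}

Every $\lambda\in\C$ can be written as $\lambda=(\zeta+\zeta^{-1})/2$ with $|\zeta|\ge1$. The function $g(\lambda)=\log|\zeta|$ is the Green function of the complement of $[-1,1]$, and it vanishes exactly on the interval. We order the roots so that $g_j=g(\lambda_j)$ is nonincreasing, and we put
\[
G=G(p)=g_1+\dots+g_n .
\]
For a rational function $f$, let
\[
\mm(f)=\frac1{2\pi}\int_0^{2\pi}\log|f(e^{i\theta})|\,d\theta
\]
be its logarithmic Mahler measure. It is additive on products, and Jensen's formula gives $\mm(a-bz)=\log\max\{|a|,|b|\}$. If $x=(z+z^{-1})/2$, then $x-\lambda=(z-\zeta)(z-\zeta^{-1})/(2z)$. Therefore
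\begin{equation}\label{eq:jensen}
G(p)=n\log2+\mm\Bigl(p\bigl(\tfrac{z+z^{-1}}2\bigr)\Bigr)=n\log 2+\int\log|p|\,d\omega,
\qquad d\omega=\frac{dx}{\pi\sqrt{1-x^2}} .
\end{equation}
In particular, $G$ is determined by the values of $|p|$ on the interval.

We shall use the following classical result.

\begin{theorem}[Weyl \cite{weyl}, Horn \cite{horn}]\label{thm:classical}
Let $|\zeta_1|\ge\dots\ge|\zeta_n|$ and $\sigma_1\ge\dots\ge\sigma_n\ge0$. There is an $n\times n$ matrix with eigenvalues $\zeta_j$ and singular values $\sigma_j$ if and only if $\prod_{j\le m}|\zeta_j|\le\prod_{j\le m}\sigma_j$ for $m=1,\dots,n$, with equality for $m=n$.
\end{theorem}

\section{Eigenvalues of perturbed Hermitian contractions}\label{sec:weyl}

We now relate the numbers $g_j$ to the singular values of $R$. The plan is to write the perturbation determinant of an admissible pair in terms of a single unitary matrix, and then to bound its Mahler measure. Two lemmas prepare the second step.

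\begin{lemma}\label{lem:pencil}
Let $F_0,F_1,K$ be square matrices of the same size, with $K$ positive definite, $F_0^*F_0\preceq K$, and $F_1^*F_1\preceq K$. Then
\[
\mm\bigl(\det(F_0-zF_1)\bigr)\le\tfrac12\log\det K .
\]
\end{lemma}

\begin{proof}
The matrices $F_0K^{-1/2}$ and $F_1K^{-1/2}$ are contractions. Their generalized Schur form consists of two triangular contractions, whose diagonal entries $a_j$ and $b_j$ have modulus at most one. Thus $|\det(F_0-zF_1)|=(\det K)^{1/2}\prod_j|a_j-zb_j|$, and $\mm(a_j-zb_j)\le0$ for each $j$.
\end{proof}

For a unitary matrix $W$ we write $P_W(z)=(W-zI)^{-1}(W+zI)$.

\begin{lemma}\label{lem:cayley}
If $W$ is unitary and $T$ is any matrix of the same size, then
\[
\mm\bigl(\det(I+P_W(z)T)\bigr)\le\sum_j\arcsinh s_j(T).
\]
\end{lemma}

\begin{proof}
Set $F_0=W(I+T)$ and $F_1=I-T$. Then
\[
I+P_W(z)T=(W-zI)^{-1}(F_0-zF_1).
\]
Since $\mm(\det(W-zI))=0$, it is enough to apply Lemma~\ref{lem:pencil} with a suitable $K$. We have
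\[
F_0^*F_0=I+T^*T+(T+T^*),\qquad F_1^*F_1=I+T^*T-(T+T^*).
\]
Let $T=\sum_js_ju_jv_j^*$ be a singular value decomposition, and put $\beta_j=\sqrt{1+s_j^2}$. Expanding $yy^*\succeq0$ for $y=\beta_j^{1/2}v_j\mp\beta_j^{-1/2}u_j$ gives
\[
\pm(u_jv_j^*+v_ju_j^*)\preceq\beta_jv_jv_j^*+\beta_j^{-1}u_ju_j^* .
\]
So the hypotheses of Lemma~\ref{lem:pencil} hold for $K=I+K_1+K_2$, where
\[
K_1=\sum_j(s_j^2+s_j\beta_j)\,v_jv_j^*,\qquad K_2=\sum_j\frac{s_j}{\beta_j}\,u_ju_j^* .
\]
Both matrices are positive semidefinite, and hence
\begin{align*}
\det K&=\det(I+K_1)\det\bigl(I+K_2^{1/2}(I+K_1)^{-1}K_2^{1/2}\bigr)\le\det(I+K_1)\det(I+K_2)\\
&=\prod_j(\beta_j^2+s_j\beta_j)\Bigl(1+\frac{s_j}{\beta_j}\Bigr)=\prod_j(\beta_j+s_j)^2 .
\end{align*}
The claim follows because $\log(\beta_j+s_j)=\arcsinh s_j$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:weylhorn}
Let $p$ be monic of degree $n$.
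\begin{enumerate}
\item If $(H,R)$ is admissible for $p$, then
\begin{equation}\label{eq:necessary}
\sum_{j=1}^mg_j\le\sum_{j=1}^m2\arcsinh\sqrt{s_j(R)},\qquad m=1,\dots,n.
\end{equation}
\item If $t_1\ge\dots\ge t_n\ge0$ satisfy
\begin{equation}\label{eq:sufficient}
\sum_{j=1}^mg_j\le\sum_{j=1}^m\arcsinh t_j,\qquad m=1,\dots,n,
\end{equation}
then $p$ has an admissible pair with $s_j(R)\le t_j$ for all $j$. The pair can be chosen of the form
\begin{equation}\label{eq:joukowski}
H=\tfrac12(Z+Z^*),\qquad R=\tfrac12(Z^{-1}-Z^*),
\end{equation}
where $Z$ is an invertible contraction.
\end{enumerate}
\end{theorem}

\begin{proof}
1. We start with $m=n$. Put $x=(z+z^{-1})/2$ and
\[
f(z)=\frac{p(x)}{\det(xI-H)}=\det\bigl(I-(xI-H)^{-1}R\bigr).
\]
The eigenvalues of $H$ lie in $[-1,1]$, so \eqref{eq:jensen}, applied to the numerator and to the denominator, gives $\mm(f)=G$.

Let $\Theta=\arccos H$, and define
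\[
W_1=\begin{bmatrix}e^{i\Theta}&\\&e^{-i\Theta}\end{bmatrix},\quad
W_2=\begin{bmatrix}I_n&\\&-I_n\end{bmatrix},\quad
E_\pm=\frac1{\sqrt2}\begin{bmatrix}I_n\\ \pm I_n\end{bmatrix},\quad
\psi(z)=\frac{2z}{1-z^2}.
\]
The matrices $W_1,W_2$ are unitary, and $E_\pm$ have orthonormal columns. The scalar identities
\[
\frac12\Bigl(\frac{e^{i\theta}+z}{e^{i\theta}-z}+\frac{e^{-i\theta}+z}{e^{-i\theta}-z}\Bigr)=\frac{1-z^2}{1-2z\cos\theta+z^2},
\qquad
\frac12\Bigl(\frac{1+z}{1-z}-\frac{1-z}{1+z}\Bigr)=\psi(z)
\]
show that
\begin{equation}\label{eq:twoid}
\psi\,E_+^*P_{W_1}E_+=(xI-H)^{-1},\qquad E_-^*P_{W_2}E_+=\psi I_n .
\end{equation}
Take a singular value decomposition $R=U\Sigma V^*$ and set
\[
T_{12}=E_+U\Sigma^{1/2}E_-^*,\qquad T_{21}=E_+\Sigma^{1/2}V^*E_+^*,\qquad
T=\begin{bmatrix}0&T_{12}\\T_{21}&0\end{bmatrix},\qquad W=W_1\oplus W_2 .
\]
The second identity in \eqref{eq:twoid} gives $T_{12}P_{W_2}T_{21}=\psi E_+RE_+^*$. Taking a Schur complement and using the first identity, we obtain
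\[
\det(I+P_WT)=\det\bigl(I-\psi P_{W_1}E_+RE_+^*\bigr)=\det\bigl(I-\psi E_+^*P_{W_1}E_+R\bigr)=f .
\]
The nonzero singular values of $T$ are the nonzero numbers $\sqrt{s_j(R)}$, each repeated twice. Lemma~\ref{lem:cayley} now yields \eqref{eq:necessary} for $m=n$.

For $m<n$, take a Schur form of $H+R$ whose first diagonal entries are $\lambda_1,\dots,\lambda_m$, and let $Q$ contain the first $m$ Schur vectors. The pair $(Q^*HQ,Q^*RQ)$ is admissible for $\prod_{j\le m}(x-\lambda_j)$, and $s_j(Q^*RQ)\le s_j(R)$. The case already proved, applied to this pair, gives the claim.

\smallskip
2. Define
\[
\gamma_j=\min\Bigl\{\arcsinh t_j,\ \max\Bigl\{0,\ G-\sum_{l<j}\arcsinh t_l\Bigr\}\Bigr\}.
\]
This sequence is nonnegative and nonincreasing, and
\[
\sum_{j\le m}\gamma_j=\min\Bigl\{G,\ \sum_{j\le m}\arcsinh t_j\Bigr\}\ge\sum_{j\le m}g_j ,
\]
with equality for $m=n$. Write $\lambda_j=(\zeta_j+\zeta_j^{-1})/2$ with $|\zeta_j|=e^{g_j}$. By Theorem~\ref{thm:classical} there is a matrix with eigenvalues $\zeta_j$ and singular values $e^{\gamma_j}$. Its inverse $Z$ is a contraction. For the pair \eqref{eq:joukowski}, $H$ is a Hermitian contraction, and $H+R=(Z+Z^{-1})/2$ has the eigenvalues $\lambda_j$. Finally, if $Z=U\Sigma V^*$, then $R=\frac12V(\Sigma^{-1}-\Sigma)U^*$. The singular values of $R$ are therefore $\sinh\gamma_j\le t_j$.
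\end{proof}

Different functions appear in \eqref{eq:necessary} and \eqref{eq:sufficient}. The next two examples show that neither can be improved at any point.

\begin{example}\label{ex:lower}
For $s\ge0$, let
\[
H=\begin{bmatrix}1&0\\0&-1\end{bmatrix},\qquad R=\frac s2\begin{bmatrix}1&-1\\1&-1\end{bmatrix}.
\]
Then $R$ has rank at most one and norm $s$, and $H+R$ has the eigenvalues $\pm\sqrt{1+s}$. Hence $G=2\arcsinh\sqrt s$. Direct sums of these pairs give equality in \eqref{eq:necessary}, with $m=n$, for any prescribed list of nonzero singular values.
\end{example}

\begin{example}\label{ex:upper}
Let $p=x^{n-1}(x-it)$ with $t\ge0$, so that $G=g_1=\arcsinh t$. The trace of $H$ is real. Every admissible pair with $\rank R\le1$ therefore has $\norm{R}\ge|\tr R|\ge t=\sinh G$.
\end{example}

\begin{corollary}\label{cor:tau}
For $1\le k\le n$, let $G_k=\max\{g_1,G/k\}$. Then
\[
\sinh^2(G_k/2)\le\tau_k(p)\le\sinh G_k .
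\]
In particular, \eqref{eq:main} holds. For every $n\ge2$ and every prescribed $G\ge0$, each inequality in \eqref{eq:main} is an equality for some $p$ of degree $n$.
\end{corollary}

\begin{proof}
For the lower bound, use \eqref{eq:necessary} with $m=1$ and with $m=n$. For the upper bound, take $t_1=\dots=t_k=\sinh G_k$ and $t_j=0$ for $j>k$. Condition \eqref{eq:sufficient} holds because $\sum_{j\le m}g_j\le\min\{mg_1,G\}$. When $k=1$ we have $G_1=G$. The equality cases are Example~\ref{ex:lower}, bordered with zeros, and Example~\ref{ex:upper}.
\end{proof}

Since $1+\sinh y\le1+\cosh y=2\cosh^2(y/2)$, the corollary determines $1+\tau_k(p)$ within a factor of two for every $k$. For $k=1$ it gives
\begin{equation}\label{eq:expG}
\tfrac14e^G\le1+\tau_1(p)\le e^G .
\end{equation}

\begin{remark}
The normalization $\norm{H}\le1$ matters. If $\norm{H}\le L$ is allowed, the least norm of a rank one part is $L\,\tau_1(L^{-n}p(Lx))$, and \eqref{eq:main} describes the tradeoff between the two norms. As $L\to\infty$, the resulting upper bound tends to $\sum_j|\operatorname{Im}\lambda_j|$.
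\end{remark}

\begin{remark}
Inequality \eqref{eq:necessary} also holds for a selfadjoint contraction $H$ on a Hilbert space and a compact operator $R$, where $\lambda_j$ are the eigenvalues of $H+R$ outside $[-1,1]$, repeated according to algebraic multiplicity. Indeed, any $m$ of them form the spectrum of the restriction of $H+R$ to an invariant subspace of dimension $m$, and the compression argument in the proof applies. Hence $\sum_jg(\lambda_j)\le2\sum_j\sqrt{s_j(R)}$. Example~\ref{ex:lower} with $s\to0$ shows that the constant $2$ is the best possible.
\end{remark}

\section{Companion matrices}\label{sec:companion}

The companion matrix is unitary plus rank one, and the same question can be asked for that structure. Here the answer is a closed formula. It follows quickly from Theorem~\ref{thm:classical} and from the description of unitary plus low rank matrices by Del Corso, Poloni, Robol, and Vandebril \cite{dprv}.

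\begin{theorem}\label{thm:unitary}
Let $n\ge2$, $M_+=\prod_j\max\{1,|\lambda_j|\}$, and $M_-=\prod_j\min\{1,|\lambda_j|\}$. The least value of $\norm{R}$ such that $\det(xI-W-R)=p(x)$, with $W$ unitary and $\rank R\le1$, is $M_+-M_-$.
\end{theorem}

\begin{proof}
Let $\sigma_j$ be the singular values of $W+R$. At most one of them exceeds $1$, and at most one is less than $1$ \cite[Theorem~3]{dprv}. Theorem~\ref{thm:classical} gives $M_+\le\max\{1,\sigma_1\}$. It also gives $M_-\ge\min\{1,\sigma_n\}$: this is trivial if $\sigma_n=0$, and otherwise it follows by dividing the equality for $m=n$ by the inequality for the roots outside the unit disk. Mirsky's inequality \cite{mirsky} states that $\sum_j|s_j(X)-s_j(Y)|\le\norm{X-Y}_*$. Therefore
\[
\norm{R}=\norm{R}_*\ge\sum_j|\sigma_j-1|\ge M_+-M_- .
\]

Conversely, by Theorem~\ref{thm:classical} there is a matrix with eigenvalues $\lambda_j$ and singular values $M_+,1,\dots,1,M_-$. The structure and the norm of $R$ are invariant under unitary equivalence, so it suffices to split $\diag(M_+,M_-)$. As in \cite[Lemma~5]{dprv}, subtracting a plane rotation from this matrix leaves
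\[
\begin{bmatrix}a&-\sqrt{ab}\\ \sqrt{ab}&-b\end{bmatrix},\qquad
a=\frac{M_+^2-1}{M_++M_-},\quad b=\frac{1-M_-^2}{M_++M_-}.
\]
The remainder has rank at most one and norm $a+b=M_+-M_-$.
\end{proof}

Thus the optimal rank one part is governed by the Mahler measure $M_+$ of $p$, while that of the companion matrix is governed by the Euclidean norm of the coefficients. By \eqref{eq:jensen}, $e^G$ plays the role of $M_+$ for the interval.

\section{Orthogonal polynomials on a real interval}\label{sec:interval}

We now show that the bounds of Section~\ref{sec:weyl} for $k=1$ can be realized by a choice of orthogonal basis.

\subsection{The optimal basis}

The proof of the next result combines two classical tools: the Lagrange form of a diagonal plus rank one linearization (see, e.g., \cite{fiedler}), and the alternation theorem for weighted polynomial approximation \cite{achieser}.

\begin{theorem}\label{thm:dual}
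For every monic $p$ of degree $n$,
\begin{equation}\label{eq:dual}
\tau_1(p)=\max\Bigl\{|r_{n-1}|:\ r(x)=\sum_{j=0}^{n-1}r_jx^j,\quad|r|\le|p|\text{ on }[-1,1]\Bigr\}.
\end{equation}
Moreover, $\tau_1(p)$ is the infimum of $\norm{c}$ over the comrade matrices of $p$. If $p$ has no roots in $[-1,1]$, the infimum is attained by a measure with $n$ atoms.
\end{theorem}

\begin{proof}
Given distinct nodes $h_1,\dots,h_n\in[-1,1]$, put
\[
q(x)=\prod_j(x-h_j),\qquad S(h)=\sum_j\Bigl|\frac{p(h_j)}{q'(h_j)}\Bigr| .
\]
By Lagrange interpolation, every $r$ of degree less than $n$ satisfies
\begin{equation}\label{eq:lead}
r_{n-1}=\sum_j\frac{r(h_j)}{q'(h_j)} .
\end{equation}
Suppose that no node is a root of $p$, and let $\mu$ have mass $w_j=|p(h_j)q'(h_j)|^{-1}$ at $h_j$. Then $\pi_n=q$ and $\norm{p-\pi_n}_\mu^2=S(h)$. The number $\nu$ is the norm of the functional $r\mapsto r_{n-1}$ with respect to $\norm{\cdot}_\mu$, so \eqref{eq:lead} gives $\nu^2=\sum_j1/(w_jq'(h_j)^2)=S(h)$. By \eqref{eq:normc}, the comrade matrix for $\mu$ has
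\begin{equation}\label{eq:cS}
\norm{c}=S(h).
\end{equation}

Assume first that $p$ has no roots in $[-1,1]$, and let $(H,uv^*)$ be admissible. The eigenvalues $h_j$ of $H$ are simple, since a multiple one would also be an eigenvalue of $H+uv^*$. In an orthonormal eigenbasis of $H$ we have
\[
\frac{p(x)}{q(x)}=1-\sum_j\frac{u_j\bar v_j}{x-h_j},
\]
so $|u_jv_j|=|p(h_j)/q'(h_j)|$. By the Cauchy--Schwarz inequality and \eqref{eq:lead}, we get $\norm{u}\norm{v}\ge S(h)\ge|r_{n-1}|$ whenever $|r|\le|p|$ on the interval. This proves that $\tau_1(p)$ is at least the right-hand side of \eqref{eq:dual}.

Now let $\tilde r$ minimize $\norm{\tilde r/p}_\infty$ among real monic polynomials of degree $n-1$, and put $r=\tilde r/\norm{\tilde r/p}_\infty$. By the alternation theorem, there are nodes $h_1<\dots<h_n$ at which $r/|p|$ takes the values $\pm1$ alternately. The signs of $q'(h_j)$ alternate as well, so \eqref{eq:lead} gives $|r_{n-1}|=S(h)$. Together with \eqref{eq:cS}, this proves all the claims in this case.

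In general, write $p=p_0p_1$, where the monic factor $p_0$ collects the roots in $[-1,1]$. We have $\tau_1(p)\le\tau_1(p_1)$ by appending a real diagonal block to $H$, and $\tau_1(p)\ge\tau_1(p_1)$ by compressing to Schur vectors as in the proof of Theorem~\ref{thm:weylhorn}. Every $r$ in \eqref{eq:dual} is divisible by $p_0$, so the right-hand side of \eqref{eq:dual} is also the same for $p$ and $p_1$. If $p_1=1$, both sides are zero.

It remains to approach $\tau_1(p)$ by comrade matrices. Take optimal nodes for $p_1$ and move them off the roots of $p_0$, changing their sum $S$ by as little as we wish. For each root $\xi$ of $p_0$, of multiplicity $m$, add the nodes $\xi+l\eta$ for $l=1,\dots,m$, with $|\eta|$ small and with the sign of $\eta$ chosen to keep them in the interval. As $\eta\to0$, the terms of $S(h)$ at the old nodes tend to the corresponding terms for $p_1$. At a new node the numerator is $O(|\eta|^m)$ and the denominator has exact order $|\eta|^{m-1}$, so these terms tend to zero. We conclude by \eqref{eq:cS}.
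\end{proof}

\subsection{Bernstein--Szeg\H{o} polynomials}

The optimal nodes are not explicit. There is, however, an explicit basis that realizes the upper bound in \eqref{eq:main}.

\begin{definition}
A \emph{Joukowski pair} for $p$ is an admissible pair of the form \eqref{eq:joukowski}, where $Z$ is an invertible contraction with at most one singular value different from $1$.
\end{definition}

For such a pair, the eigenvalues of $Z$ have moduli $e^{-g_j}$, so the least singular value of $Z$ is $|\det Z|=e^{-G}$. Consequently
\begin{equation}\label{eq:jnorm}
\rank R\le1,\qquad\norm{R}=\sinh G .
\end{equation}
Every $p$ has a Joukowski pair, by part~2 of Theorem~\ref{thm:weylhorn} with $t_1=\sinh G$ and $t_j=0$ for $j>1$. The next theorem finds one among the comrade matrices. The weight in it is of Bernstein--Szeg\H{o} type \cite[Section~2.6]{szego}, and the matrix $Z$ in the proof is the restricted backward shift of the Sz.-Nagy--Foias model \cite{nf}.

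\begin{theorem}\label{thm:bs}
Suppose that $p$ has no roots in $[-1,1]$, and let $C=H-e_1c^T$ be its comrade matrix for
\[
d\mu_p=\frac2\pi\,\frac{\sqrt{1-x^2}}{|p(x)|^2}\,dx .
\]
Then $(H,-e_1c^T)$ is a Joukowski pair. In particular, $\norm{c}=\sinh G$.
\end{theorem}

\begin{proof}
The Chebyshev polynomials of the second kind $U_k$ form an orthonormal basis of $L^2(\sigma)$, where $d\sigma=\frac2\pi\sqrt{1-x^2}\,dx$. Define the contraction $B$ on this space by $BU_0=0$ and $BU_k=U_{k-1}$ for $k\ge1$. Then multiplication by $x$ is $(B+B^*)/2$, and $I-B^*B$ has rank one. The map $r\mapsto r/p$ is an isometry from the polynomials of degree less than $n$, with the norm $\norm{\cdot}_{\mu_p}$, onto a subspace $\mathcal V$ of $L^2(\sigma)$.

Assume that the roots are distinct, and write $\lambda_j=(z_j+z_j^{-1})/2$ with $0<|z_j|<1$. The space $\mathcal V$ is spanned by the functions
\[
f_j(x)=\frac1{\lambda_j-x}=2\sum_{k\ge0}z_j^{k+1}U_k(x),
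\]
where the expansion is the generating function of the $U_k$. Since $Bf_j=z_jf_j$, the space $\mathcal V$ is invariant under $B$. The restriction $B_0$ of $B$ to $\mathcal V$ is an invertible contraction. The operator $I-B_0^*B_0$ is the compression of $I-B^*B$ to $\mathcal V$, so it has rank at most one.

The polynomial $pf_j$ is an eigenvector of $r\mapsto xr\bmod p$ with eigenvalue $\lambda_j$. Under the isometry, this map therefore becomes $(B_0+B_0^{-1})/2$. The compression to $\mathcal V$ of multiplication by $x$ is $(B_0+B_0^*)/2$. In the orthonormal basis $\phi_{n-1}/p,\dots,\phi_0/p$, these two operators have the matrices $C^T$ and $H=H^T$. If $Z$ is the transpose of the matrix of $B_0$, then $C=(Z+Z^{-1})/2$ and $H=(Z+Z^*)/2$, as required.

If there are multiple roots, approximate $p$ by polynomials with simple roots outside $[-1,1]$. The matrices $C$ and $H$ depend continuously on $p$. Along a subsequence, the contractions $Z$ converge to a contraction with singular values $1,\dots,1,e^{-G}$, and the two identities pass to the limit.
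\end{proof}

Polynomials with roots in the interval are handled by regularizing the weight. No knowledge of the roots is needed to write it down.

\begin{corollary}
Let $p$ be any monic polynomial of degree $n$, and let $\eta>0$. The comrade matrix of $p$ for the weight $\sqrt{1-x^2}/(|p(x)|^2+\eta^2)$ satisfies
\[
\norm{c}\le\sinh\Bigl(n\log2+\frac12\int\log(|p|^2+\eta^2)\,d\omega\Bigr).
\]
The right-hand side decreases to $\sinh G$ as $\eta\to0$.
\end{corollary}

\begin{proof}
On the real line, $|p|^2+\eta^2$ is a positive monic polynomial of degree $2n$. It therefore equals $|\hat p|^2$ for some monic $\hat p$ of degree $n$ without real roots. Our weight is a multiple of that of $\mu_{\hat p}$, and scaling a measure does not change its comrade matrices. Since $|p|\le|\hat p|$, formula \eqref{eq:normc} shows that $\norm{c}$ is at most the corresponding norm for $\hat p$, which is $\sinh G(\hat p)$ by Theorem~\ref{thm:bs}. The claims follow from \eqref{eq:jensen} and monotone convergence.
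\end{proof}

\subsection{Chebyshev polynomials}\label{sec:cheb}

The colleague matrix is the comrade matrix for $\mu=\omega$. For $n\ge2$ we have $\nu^2=2^{2n-3}$ and $\norm{\pi_n}_\omega^2=2^{1-2n}$. By \eqref{eq:normc} and \eqref{eq:jensen},
\begin{equation}\label{eq:colleague}
\norm{c}^2+\frac14=2^{2n-3}\norm{p}_\omega^2=\frac18\,e^{2G}D(p)^2,\qquad
D(p)=\frac{\norm{p}_\omega}{\exp\int\log|p|\,d\omega}\ge1 .
\end{equation}
In view of \eqref{eq:expG}, the size of the colleague matrix has two sources. The factor $e^G$ is present in every basis orthogonal on $[-1,1]$. The factor $D(p)$, which measures the dynamic range of $p$ on the interval, can be removed by a change of basis. Either one can dominate.

\begin{example}\label{ex:range}
Let $p=(x-1-n^{-2})^n$ with $n\ge2$. From $\cosh y\ge1+y^2/2$ we get $G\le\sqrt2$, so the comrade matrix of Theorem~\ref{thm:bs} has $\norm{c}\le\sinh\sqrt2<2$. On the other hand,
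\[
\norm{p}_\omega^2\ge\int(1-x)^{2n}\,d\omega=4^{-n}\binom{4n}{2n}.
\]
For the colleague matrix, \eqref{eq:colleague} gives $\norm{c}^2\ge\frac18\binom{4n}{2n}-\frac14$, so $\norm{c}$ is at least of order $4^nn^{-1/4}$.
\end{example}

\begin{example}
Let $p$ be the monic multiple of a Chebyshev series $f=\sum_{j\le n}a_jT_j$. Then \eqref{eq:jensen} gives
\[
e^G=\frac{2}{|a_n|}\exp\int\log|f|\,d\omega .
\]
Suppose that the series has been truncated near machine precision, so that $|a_n|$ is $10^{-16}$ times the geometric mean of $|f|$. By \eqref{eq:expG}, every comrade matrix of $p$ has $1+\norm{c}\ge5\cdot10^{15}$. By \eqref{eq:necessary}, an admissible pair with $\norm{R}\le1$ must have $\rank R\ge G/(2\arcsinh1)>21$. In particular, no balancing can make this matrix small while keeping it a Hermitian contraction plus a matrix of rank one.
\end{example}

\section{Backward error analysis}\label{sec:backward}

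Joukowski pairs have a second useful property: along the interval, their resolvents are no larger than those of a normal matrix with the same eigenvalues, up to a factor $O(n^2)$ and a truncation of the distance. Put
\[
d(x)=\min\{1,|x-\lambda_1|,\dots,|x-\lambda_n|\}.
\]

\begin{lemma}\label{lem:resolvent}
Let $Z$ be an invertible $n\times n$ contraction, and let $A=(Z+Z^{-1})/2$ have the eigenvalues $\lambda_j$. For every $x\in[-1,1]$ that is not an eigenvalue of $A$,
\[
\norm{(xI-A)^{-1}}_*\le\frac{16n^2}{d(x)} .
\]
\end{lemma}

The proof is given in Section~\ref{sec:prooflem}. We first draw the consequences.

\subsection{Structured errors}

We use the mixed error model of \cite{nrv}, which is also the form of the backward error in \cite{sr}. The bound below is not a first order expansion, and it does not depend on the size of the rank one part.

\begin{theorem}\label{thm:structured}
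Let $(H,uv^*)$ be a Joukowski pair for $p$, and let $0\le\epsilon\le1/12$. Suppose that
\[
\norm{\delta H}\le\epsilon,\qquad\norm{\delta u}\le\epsilon\norm{u},\qquad\norm{\delta v}\le\epsilon\norm{v},
\]
and let $p+\delta p$ be the characteristic polynomial of $H+\delta H+(u+\delta u)(v+\delta v)^*$. Then, at every $x\in[-1,1]$ that is not a root of $p$,
\[
|\delta p(x)|\le\Bigl(\exp\frac{98\,n^2\epsilon}{d(x)}-1\Bigr)\,|p(x)| .
\]
\end{theorem}

\begin{proof}
There are matrices $E_1,E_2$, of rank at most one and norm at most $\epsilon$, such that $u+\delta u=(I+E_1)u$ and $(v+\delta v)^*=v^*(I+E_2)$. Put $A=H+uv^*$ and
\[
F=(I+E_1)^{-1}(xI-H-\delta H)(I+E_2)^{-1}-(xI-H).
\]
Then
\[
xI-H-\delta H-(u+\delta u)(v+\delta v)^*=(I+E_1)(xI-A+F)(I+E_2).
\]
Since $\norm{xI-H}\le2$, the Neumann series gives
\[
\norm{F}\le\frac{\epsilon}{(1-\epsilon)^2}+2\Bigl(\frac1{(1-\epsilon)^2}-1\Bigr)\le\frac{5\epsilon}{(1-\epsilon)^2}\le6\epsilon .
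\]
Taking determinants, we find
\[
\frac{p(x)+\delta p(x)}{p(x)}=\det(I+Y),\qquad Y=E_1\oplus E_2\oplus(xI-A)^{-1}F .
\]
By Lemma~\ref{lem:resolvent}, $\norm{Y}_*\le2\epsilon+96n^2\epsilon/d(x)\le98n^2\epsilon/d(x)$. The moduli of the eigenvalues of $Y$ sum to at most $\norm{Y}_*$, so $|\det(I+Y)-1|\le e^{\norm{Y}_*}-1$.
\end{proof}

The factor $1/d(x)$ is needed near the roots, because $\delta H=\epsilon I$ shifts all of them by $\epsilon$. No bound of this form holds for the colleague matrix. There, a perturbation of $c$ of relative size $\epsilon$ can add the constant $\epsilon\norm{p-\pi_n}_\omega$ to $p$, however small $p$ is on parts of the interval.

\subsection{Unstructured errors}

Let $(H,R)$ be admissible and let $A=H+R$. An eigensolver that ignores the structure commits an error $\epsilon E$ with $\norm{E}$ of the order of $1+\norm{R}$. To first order, the polynomial changes by $\epsilon\,\dot p_E$, where
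\[
\dot p_E(x)=-p(x)\tr\bigl((xI-A)^{-1}E\bigr).
\]
A change proportional to $p$ does not move the roots. We therefore define the amplification factor as
\[
\kappa(H,R)=\max_{\norm{E}\le1+\norm{R}}\ \min_{\gamma\in\C}\ \frac{\norm{\dot p_E-\gamma p}_\infty}{\norm{p}_\infty} .
\]

\begin{theorem}\label{thm:unstructured}
Let $n\ge3$. Every admissible pair for $p$ with $\rank R\le1$, and in particular every comrade matrix of $p$, satisfies
\[
\kappa(H,R)\ge\frac{1+\norm{R}}{72\,n}\ge\frac{e^G}{288\,n} .
\]
Every Joukowski pair for $p$ satisfies $\kappa(H,R)\le128\,n^4e^G$.
\end{theorem}

\begin{proof}
We use Markov's inequality $\norm{r'}_\infty\le n^2\norm{r}_\infty$ for polynomials of degree at most $n$. It implies that there are $x_0,x_1\in[-1,1]$ with
\begin{equation}\label{eq:markov}
|x_0-x_1|=\frac1{2n^2},\qquad|r(x_0)|=\norm{r}_\infty,\qquad|r(x_1)|\ge\tfrac12\norm{r}_\infty .
\end{equation}

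For the lower bound, take these points for $r=p$, and put $N_i=(x_iI-A)^{-1}$. For any $\gamma$, let $f=\dot p_E-\gamma p$. The resolvent identity gives
\[
\frac{|\tr(N_0N_1E)|}{2n^2}=\bigl|\tr((N_0-N_1)E)\bigr|
=\Bigl|\frac{f(x_0)}{p(x_0)}-\frac{f(x_1)}{p(x_1)}\Bigr|\le\frac{3\norm{f}_\infty}{\norm{p}_\infty} .
\]
Maximizing over $E$, we obtain $\kappa(H,R)\ge(1+\norm{R})\norm{N_0N_1}_*/(6n^2)$. The inverse of $N_0N_1$ is
\[
(x_1I-H)(x_0I-H)-R(x_0I-A)-(x_1I-H)R,
\]
which is a matrix of norm at most $4$ plus a matrix of rank at most two. Hence at least $n-2$ singular values of $N_0N_1$ are no smaller than $1/4$, and $\norm{N_0N_1}_*\ge(n-2)/4\ge n/12$. This proves the first inequality, and the second follows from \eqref{eq:expG}.

For the upper bound, apply \eqref{eq:markov} to $r=p/(x-\lambda_j)$. One of the two points has distance at least $1/(4n^2)$ from $\lambda_j$, so $\norm{r}_\infty\le8n^2\norm{p}_\infty$. Thus $|p(x)|/d(x)\le8n^2\norm{p}_\infty$ at every point of the interval that is not a root. By Lemma~\ref{lem:resolvent} and \eqref{eq:jnorm},
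\[
|\dot p_E(x)|\le\frac{16n^2|p(x)|}{d(x)}\,(1+\sinh G)\le128\,n^4e^G\norm{p}_\infty .
\]
The bound extends to the roots by continuity, and we take $\gamma=0$.
\end{proof}

For the polynomial of Example~\ref{ex:range}, the amplification factor of the colleague matrix thus grows exponentially in $n$, while that of the comrade matrix of Theorem~\ref{thm:bs} is $O(n^4)$. The lower bound concerns the worst perturbation of the given size. A particular eigensolver may of course commit a more benign one.

\subsection{Proof of Lemma~\ref{lem:resolvent}}\label{sec:prooflem}

The first step is the argument that Davies and Simon \cite{ds} use to bound the resolvent of a contraction. After a unitary similarity we may assume that $Z$ is upper triangular, with diagonal entries $z_j$. Write $x=\cos\theta$ with $\theta\in[0,\pi]$, and put
\[
w=e^{i\theta},\qquad X_\pm=(I-w^{\pm1}Z)^{-1},\qquad\rho=\min_{j,\pm}|1-w^{\pm1}z_j| .
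\]
These inverses exist and $\rho>0$, because
\begin{equation}\label{eq:factor}
(I-wZ)(I-\bar wZ)=2Z(A-xI).
\end{equation}
For $X=X_\pm$ we have
\[
X+X^*-I=X^*(I-Z^*Z)X\succeq0 .
\]
The diagonal entries of this matrix are at most $2/\rho$, so all of its entries have modulus at most $2/\rho$. Above the diagonal they coincide with the entries of the triangular matrix $X$, whose diagonal entries have modulus at most $1/\rho$. Therefore
\[
\norm{X_\pm}_F^2\le\frac{n+2n(n-1)}{\rho^2}\le\frac{2n^2}{\rho^2} .
\]

From \eqref{eq:factor} we obtain the two identities
\[
(A-xI)^{-1}=2ZX_+X_-,\qquad i\sin\theta\,(A-xI)^{-1}=X_+-X_- .
\]
The first gives $\norm{(A-xI)^{-1}}_*\le2\norm{X_+}_F\norm{X_-}_F\le4n^2/\rho^2$. The second gives
\[
\sin\theta\,\norm{(A-xI)^{-1}}_*\le\sqrt n\,\bigl(\norm{X_+}_F+\norm{X_-}_F\bigr)\le\frac{4n^2}{\rho} .
\]
Combining them,
\begin{equation}\label{eq:both}
\norm{(A-xI)^{-1}}_*\le\frac{4n^2}{\rho\max\{\rho,\sin\theta\}} .
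\end{equation}

If $\rho\ge1/2$, the right-hand side of \eqref{eq:both} is at most $16n^2\le16n^2/d(x)$. If $\rho<1/2$, choose $z_j$ attaining the minimum in the definition of $\rho$. Then $|z_j|>1/2$. One of the numbers $|1-w^{\pm1}z_j|$ equals $\rho$, and the other is at most $\rho+2\sin\theta$. The eigenvalue $\lambda=(z_j+z_j^{-1})/2$ of $A$ thus satisfies
\[
d(x)\le|x-\lambda|=\frac{|1-wz_j|\,|1-\bar wz_j|}{2|z_j|}\le3\rho\max\{\rho,\sin\theta\},
\]
and \eqref{eq:both} is at most $12n^2/d(x)$. \qed

\section{Conclusions}\label{sec:conc}

When the Hermitian part of a linearization is a contraction, the least possible norm of its rank one part lies between $\sinh^2(G/2)$ and $\sinh G$, and no better bounds in terms of $G$ exist. The remaining growth of the colleague matrix comes from the dynamic range of the polynomial, and a basis of Bernstein--Szeg\H{o} type removes it. For polynomials without roots in the interval, the same basis turns structured backward errors into pointwise relative errors. When $G$ is large, no orthogonal basis on $[-1,1]$ makes the rank one part small, so the structured solvers motivated by \cite{nrv} cannot be replaced by a better choice of such a basis.

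Two questions remain open here. The first is algorithmic. The adapted basis is defined by the values of $|p|$ on the interval, and to benefit from Theorem~\ref{thm:structured} one would have to form its comrade matrix to working accuracy. This seems most plausible when $p$ can be evaluated with small relative error. The second concerns matrix polynomials. Theorem~\ref{thm:weylhorn} gives a lower bound for their block comrade matrices, but our construction for rank $k>1$ prescribes only the eigenvalues. A matching upper bound would also have to preserve the Jordan structure and allow the recovery of eigenvectors.

\end{document}
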